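# NONPARAMETRIC TIME SERIES REGRESSION: AN ELEMENTARY PROOF OF THE OPTIMAL RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong (1994, *Ann. Inst. Statist. Math.*, **46**, 279–293) showed that local polynomial estimators computed from a strongly mixing time series attain Stone's optimal rates of convergence, pointwise and in the $L_2$ and $L_\infty$ norms on compacts. We prove all three results directly from the definition of the mixing coefficient, under somewhat weaker hypotheses. The proof uses no coupling and quotes no exponential inequality. Its main step is to stop a product of block exponentials when it first reaches a given level, after which the dependence costs only one bounded covariance per block. A single uniform estimate then controls the design matrix, the noise and the discontinuous window together.

*Key words and phrases*: Local polynomials, optimal rates of convergence, strong mixing, stopping, bracketing.

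## 1. Introduction

Let $(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary sequence in $\mathbb R^d\times\mathbb R$ whose regression function $\theta(x)=E(Y_0\mid X_0=x)$ is $k$ times differentiable, $k\ge1$. For a multi-index $\beta$ write $[\beta]=\beta_1+\cdots+\beta_d$, and give $\beta!$, $x^\beta$ and $D^\beta$ their usual meanings. The function to be estimated from $n$ consecutive observations is
$$T(x)=\sum_{[\beta]\le m}q_\beta D^\beta\theta(x),$$
where $m<k$ and the $q_\beta$ are constants. Put $r=(k-m)/(2k+d)$.

*Example (Autoregression).* For a real stationary series $(\xi_i)$, take $X_i=(\xi_{i-1},\dots,\xi_{i-d})$ and $Y_i=\xi_i$. Then $T$ may be the one-step predictor or any of its partial derivatives of order less than $k$.

For independent observations, Stone (1980, 1982) identified the optimal rates: $n^{-r}$ at a point and in $L_2$, and $(n^{-1}\log n)^r$ in $L_\infty$. Truong (1994) proved that local polynomials keep these rates under strong mixing. His proof relies on the coupling theorem of Bradley (1983) and on lemmas of Truong and Stone (1992, 1994) about variances, window counts and design matrices.

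Masry (1996) and Hansen (2008) obtained related uniform rates for Lipschitz kernels. Hansen's is the simplest scheme known to us, and it remains in use (Matsuoka and Torrent (2026)). One truncates the responses, passes to a grid, and quotes the exponential inequality of Rio (1995) and Liebscher (1996), which is itself proved by coupling. An alternative is to quote the deeper Bernstein inequality of Merlevède *et al.* (2009), as Alvarez and Pinto (2023) and Dedecker *et al.* (2026) do for empirical processes. In both approaches the quoted inequality carries the main difficulty caused by dependence. The present paper proves Truong's theorems with a stopping argument of a few lines (Lemma 5.3) in place of such an inequality.

Section 2 defines the estimator, and Section 3 states the conditions and theorems. Section 4 compares the argument with earlier ones and records the sources of its ideas. Section 5 contains the whole proof and does not depend on Section 4.

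## 2. Nonparametric estimators

Fix positive bandwidths $\delta_n\to0$, and let $\|\cdot\|$ be the Euclidean norm. Among polynomials $P$ on $\mathbb R^d$ of degree less than $k$, let $\hat P_n(\cdot\,;x)$ minimize
$$\sum_{i=1}^n 1\{\|X_i-x\|\le\delta_n\}\,\{Y_i-P(X_i)\}^2 .$$
If there are several minimizers, any measurable choice will do. The estimator of $T(x)$ is obtained by differentiating the fitted polynomial:
$$\hat T_n(x)=\sum_{[\beta]\le m}q_\beta\,D_z^\beta\hat P_n(z;x)\Big|_{z=x}.$$

## 3. Optimal rates of convergence

Let $U\subset\mathbb R^d$ be open. The first condition controls the bias.

CONDITION 1. The $k$-th order partial derivatives of $\theta$ are bounded on $U$.

The next two govern the chance that one observation, or two, fall in a small ball.

CONDITION 2. $X_0$ has a density $f$, and $M_1^{-1}\le f\le M_1$ on $U$ for some constant $M_1>0$.

CONDITION 3. For every $j\ge1$, $X_j$ has a conditional density $f_j(\cdot\mid x)$ given $X_0=x$. There is a constant $M_2$ with $f_j(x'\mid x)\le M_2$ for all $j\ge1$ and $x,x'\in U$.

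The responses may be unbounded.

CONDITION 4. (1) $E|Y_0|^\nu<\infty$ for some $\nu>(2k+d)/k$.

(2) $\sup_{x\in U}E(|Y_0|^s\mid X_0=x)<\infty$ for some $s>2$.

Write $\mathcal F_i$ for the $\sigma$-field of the observations up to time $i$, and $\mathcal F^i$ for that of the observations from time $i$ on. The strong mixing coefficients are
$$\alpha(p)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_i,\ B\in\mathcal F^{i+p}\}.$$

CONDITION 5. (1) With $s$ as in Condition 4(2), $\sum_{j\ge N}\alpha(j)^{1-2/s}=O(N^{-1})$.

(2) $\alpha(p)=O(\rho^p)$ for some $\rho\in(0,1)$.

Condition 5(2) implies 5(1) for every $s>2$. Truong (1994) assumes more than we do, namely a lower bound in Condition 3, $\nu>2(2k+d)/k$ and $s>3$. He uses the letter $s$ in both 4(2) and 5(1). We read it as one exponent, since Theorem 3.1 is false if the two are unrelated (see Section 4).

Let $C$ be a compact subset of $U$, and let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the Lebesgue $L_2$ norm and the supremum norm on $C$. The notation $a_n\sim b_n$ means that $a_n/b_n$ stays between two positive constants.

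THEOREM 3.1. *Under Conditions 1–3, 4(2) and 5(1), if $\delta_n\sim n^{-1/(2k+d)}$, then for every $x\in U$*
$$|\hat T_n(x)-T(x)|=O_p(n^{-r}).$$

THEOREM 3.2. *Under Conditions 1–4 and 5(2), if $\delta_n\sim n^{-1/(2k+d)}$, then*
$$\|\hat T_n-T\|_2=O_p(n^{-r}).$$

THEOREM 3.3. *Under Conditions 1–4 and 5(2), if $\delta_n\sim(n^{-1}\log n)^{1/(2k+d)}$, then for some constant $c>0$*
$$\lim_nP\big(\|\hat T_n-T\|_\infty\ge c\,(n^{-1}\log n)^r\big)=0.$$

## 4. Discussions

**1. Where the proof is simpler.** Strong mixing bounds a covariance by $\alpha(p)$ times the ranges of the two variables. One would like to use this bound to factorize the exponential moment of a sum of blocks, but the range of that exponential is far too large. This is the obstacle that coupling is used to overcome. For a tail bound of order $e^{-\lambda}$, however, the product of the block exponentials need only be followed until it reaches $e^\lambda$. Before then its range is small enough, and the covariance bound applies directly.

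Two further choices shorten the rest. First, the truncation is placed on the block sums, inside the exponential. The responses are never truncated, so there is no recentering and no truncation bias to estimate. Second, the normal equations are solved before any grid is introduced, so only linear averages are compared at nearby points, and one upper bracket does this. Separate lemmas on window counts and design matrices are then unnecessary. So is the analysis of symmetric differences of windows and of perturbed inverses in (5.21)–(5.29) of Truong (1994).

**2. Sources of the ideas.** The theorems are Truong's, and our contribution is the proof. The reduction through the normal equations is standard; see Stone (1982). The split of a variance into short and long lags is also standard, as in Masry (1996) and Hansen (2008). Inequality (5.3) comes from Hoeffding's covariance identity, used as in Rio (2017, Chapter 1), and it yields the inequality of Davydov (1968). Alternating blocks go back to Bernstein, one-sided truncation to Fuk and Nagaev (1971), and bracketing to Blum (1955) and DeHardt (1971). Hansen (2008) also dominates the oscillation of a kernel by a second kernel. The moment threshold $2+d/k$ appears for series estimators in Chen and Christensen (2015).

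As a statement, Lemma 5.3 is a variant of the Rio–Liebscher inequality. Its proof adapts the stopping argument behind the inequality of Ville (1939), of which Massiani *et al.* (2026) give asymptotic versions. Tail bounds with an additive dependence term have also been obtained without coupling by passing to martingales and quoting a martingale inequality; see Jiang (2009) and Dedecker *et al.* (2010). We have not seen the direct argument given here in the literature.

**3. The exponent $s$.** The following example shows that the exponents in Conditions 4(2) and 5(1) cannot be chosen independently. It is not used in the proofs.

Take $d=k=1$, $U=(-1,1)$ and $a_l=32^{-l}$. Let $J_j,\xi_j,\sigma_j$, $j\in\mathbb Z$, be independent, with $\xi_j$ uniform on $(0,1)$ and $\sigma_j$ a fair sign. Let $P(J_j=l)=2^{-14l}$ for $l\ge1$, and $J_j=0$ otherwise. Say that $j$ *covers* $i$ if $j\le i<j+16^{J_j}$. Let $\tau(i)$ be the earliest time covering $i$, which exists because $E16^{J_0}<\infty$. With $L_i=J_{\tau(i)}$, set
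$$(X_i,Y_i)=\begin{cases}(2\xi_i-1,\ 0),&L_i=0,\\ \big(a_l(1+\xi_i)/2,\ \sigma_{\tau(i)}a_l^{-1/4}\big),&L_i=l\ge1.\end{cases}$$

Then $\theta=0$. For $l,l'\ge1$ we have $P(L_i=l)\le a_l^2$, and hence $P(L_0=l,L_j=l')\le a_la_{l'}$ and $P(L_0=L_j=0)\ge1/2$. The intervals $(a_l/2,a_l)$ are disjoint, so the densities of $X_0$ and $(X_0,X_j)$ are bounded above and away from zero, uniformly in $j\ge1$. Also $E(Y_0^4\mid X_0)$ is bounded and $E|Y_0|^7<\infty$. Thus Truong's Conditions 1–4 hold, with $s=4$.

The probability that some $j\le0$ covers $p$ is at most $\sum_{16^l>p}a_l^2=O(p^{-5/2})$. Outside this event, the observations from time $p$ on coincide with functions of the variables with positive index. Hence $\alpha(p)=O(p^{-5/2})$, and the bound in Condition 5(1) holds with exponent $10$ in place of $s$.

Now take $n=a_l^{-3}$ and $\delta_n=a_l$, and let $j$ be the last time not exceeding $n-16^l$ with $J_j=l$. Then $P(j\ge1)\to1$ as $l\to\infty$, and an earlier time covers $j$ with probability at most $\sum_{l'\ge1}a_{l'}^2=1/1023$. If $j\ge1$ and no earlier time covers it, the observations with $\tau(i)=j$ contribute $\sigma_ja_l^{-21/20}$ to the sum of the responses in the window at $0$. By the symmetry of $\sigma_j$, that sum has modulus at least $a_l^{-21/20}$ with probability at least $1/3$ for large $l$. The window holds $O_p(a_l^{-2})$ points. Therefore the local mean at $0$ is not $O_p(a_l)=O_p(n^{-1/3})$.

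## 5. Proofs

Write $\delta=\delta_n$, $h=\delta^d$ and $u_i(x)=(X_i-x)/\delta$. Take $n$ so large that $\delta\le1$ and the closed balls of radius $2\delta$ centered in $C$ lie in $U$. We write $a\lesssim b$ if $a\le cb$ for all large $n$, with a nonrandom constant $c$ that does not depend on $n$, on time indices or on points of $C$.

Put $K_\beta(u)=u^\beta1\{\|u\|\le1\}$, and consider the finitely many averages
$$S(x)=\frac1{nh}\sum_{i=1}^nK_\beta(u_i(x))\,W_i,\qquad[\beta]\le2k-2,\tag{5.1}$$
where either $W_i=1$ for all $i$ or $W_i=Y_i$ for all $i$. Let $\Delta(x)$ be the largest of the deviations $|S(x)-ES(x)|$. A deterministic lemma reduces all three theorems to bounds on $\Delta$.

LEMMA 5.1. *Under Conditions 1 and 2 there is a constant $c_0>0$ such that, whenever $x\in C$ and $\Delta(x)\le c_0$, the minimizer $\hat P_n(\cdot\,;x)$ is unique and*
$$|\hat T_n(x)-T(x)|\lesssim\delta^{-m}\{\Delta(x)+\delta^k\}.$$

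PROOF. Write $\hat P_n(x+\delta u;x)=\sum_{[\beta]<k}\hat b_\beta u^\beta$. The normal equations are $A\hat b=v$, where
$$A_{\beta\gamma}=\frac1{nh}\sum_iK_{\beta+\gamma}(u_i(x)),\qquad v_\beta=\frac1{nh}\sum_iK_\beta(u_i(x))Y_i .$$
These entries have the form (5.1), so $\|A-EA\|+\|v-Ev\|\lesssim\Delta(x)$. The monomials are linearly independent on the unit ball, so Condition 2 gives a constant $c_1>0$ with
$$z'(EA)z=\int_{\|u\|\le1}\Big(\sum_\beta z_\beta u^\beta\Big)^2f(x+\delta u)\,du\ge2c_1\|z\|^2\quad\text{for all }z.$$
If $c_0$ is small enough, the least eigenvalue of $A$ is therefore at least $c_1$.

Let $b_\beta=\delta^{[\beta]}D^\beta\theta(x)/\beta!$ for $[\beta]<k$. Then $\|b\|\lesssim1$, and by Taylor's theorem
$$|E(v-Ab)_\beta|=\Big|\int K_\beta(u)\Big\{\theta(x+\delta u)-\sum_\gamma b_\gamma u^\gamma\Big\}f(x+\delta u)\,du\Big|\lesssim\delta^k .$$
Hence $c_1\|\hat b-b\|\le\|v-Ab\|\lesssim\Delta(x)+\delta^k$. It remains to note that
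$$\hat T_n(x)-T(x)=\sum_{[\beta]\le m}q_\beta\,\beta!\,\delta^{-[\beta]}(\hat b_\beta-b_\beta).\qquad\square$$

Two elementary estimates will each be used twice. Put $\eta=1-2/s$. Suppose that $Z_i=g_n(X_i,Y_i)$ satisfies $|Z_i|\lesssim(1+|Y_i|)1\{X_i\in B\}$, where $B$ is a closed ball of radius $2\delta$ centered in $C$. Conditions 2, 3 and 4(2), with Hölder's inequality, give for $j\ge1$
$$\begin{gathered}E|Z_0|+EZ_0^2+E|Z_0|^s\lesssim h,\\ E|Z_0Z_j|\le(E|Z_0|^s)^{2/s}P(X_0\in B,X_j\in B)^\eta\lesssim h^{1-\eta}h^{2\eta}=h^{1+\eta}.\end{gathered}\tag{5.2}$$

Next, let $\xi,\zeta\ge0$ be square integrable and measurable with respect to $\mathcal F_i$ and $\mathcal F^{i+p}$ respectively. Writing $\xi=\int_0^\infty1\{\xi>a\}\,da$, and likewise for $\zeta$, we get
$$|\operatorname{Cov}(\xi,\zeta)|\le\int_0^\infty\!\!\int_0^\infty\min\{\alpha(p),P(\xi>a),P(\zeta>b)\}\,da\,db.\tag{5.3}$$

LEMMA 5.2. *Under Conditions 2, 3, 4(2) and 5(1), $E\Delta(x)^2\lesssim(nh)^{-1}$ for $x\in C$.*

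PROOF. Let $Z_i=K_\beta(u_i(x))W_i$. By (5.2), $P(|Z_i|>a)\lesssim ha^{-s}$. Apply (5.3) to the positive and negative parts of $Z_0$ and $Z_j$, and integrate first over the smaller of $a$ and $b$. This gives
$$|\operatorname{Cov}(Z_0,Z_j)|\lesssim\int_0^\infty a\min\{\alpha(j),ha^{-s}\}\,da\lesssim h^{1-\eta}\alpha(j)^\eta .$$
Use this bound for $j\ge N=\lceil h^{-\eta}\rceil$, and use (5.2) for $j<N$. By Condition 5(1),
$$\frac1n\operatorname{Var}\Big(\sum_{i=1}^nZ_i\Big)\lesssim h+Nh^{1+\eta}+h^{1-\eta}N^{-1}\lesssim h .$$
So each of the averages (5.1) has variance $\lesssim(nh)^{-1}$. $\square$

### 5.1 *Proof of Theorem* 3.1

Take $C=\{x\}$. Since $(nh)^{-1}\sim\delta^{2k}$, Lemma 5.2 gives $\Delta(x)=O_p(\delta^k)$, and in particular $P(\Delta(x)\le c_0)\to1$. By Lemma 5.1 the error is $O_p(\delta^{k-m})=O_p(n^{-r})$. $\square$

The other two theorems need a bound on $\Delta$ that is uniform over $C$. It rests on the following inequality.

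LEMMA 5.3. *Let $V_1,\dots,V_N$ be square integrable and let $p\ge1$. Suppose that for each $j\ge2$ there is an $i$ such that $V_1,\dots,V_{j-1}$ are $\mathcal F_i$-measurable and $V_j$ is $\mathcal F^{i+p}$-measurable. Then, for $\lambda>0$,*
$$P\Big(\max_jV_j\le1,\ \ \sum_j(V_j-EV_j)\ge\lambda+\sum_jEV_j^2\Big)\le e^{-\lambda}+4N\alpha(p).$$

PROOF. Put $\mu_j=E(V_j+V_j^2)$ and $R_j=\exp\{\min(V_j,1)-\mu_j\}$. Since $\mu_j\ge-1/4$, we have $0<R_j\le e^{5/4}<4$. Since $e^{\min(v,1)}\le1+v+v^2$ for all real $v$, we have $ER_j\le(1+\mu_j)e^{-\mu_j}\le1$.

Start from $G_0=e^{-\lambda}$ and multiply by $R_1,R_2,\dots$ until the product reaches $1$. That is, set
$$G_j=G_{j-1}+\xi_j(R_j-1),\qquad\xi_j=G_{j-1}1\{G_{j-1}<1\}.$$
Each $G_j$ is positive, and $\xi_j$ is a function of $V_1,\dots,V_{j-1}$ with values in $[0,1]$. By (5.3),
$$EG_j-EG_{j-1}=\operatorname{Cov}(\xi_j,R_j)+E\xi_j\,(ER_j-1)\le4\alpha(p).$$
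Thus $EG_N\le e^{-\lambda}+4N\alpha(p)$. On the event in the statement, $e^{-\lambda}R_1\cdots R_N\ge1$, so $G_N\ge1$ whether or not the product was stopped early. Markov's inequality completes the proof. $\square$

LEMMA 5.4. *Assume Conditions 2–4 and 5(2), and let $\delta$ be as in Theorem 3.2 or Theorem 3.3. Put $t=\{(\log n)/(nh)\}^{1/2}$. There is a constant $c_2$ such that $\|\Delta\|_\infty\le c_2t$ on an event whose probability tends to one.*

PROOF. For both bandwidths, $\delta=n^{-1/(2k+d)+o(1)}$ and $t=n^{-k/(2k+d)+o(1)}$. Since $k+1<2k+d$, we have $t\le1$ and $t\delta\ge1/n$ for large $n$. Fix $K=\pm K_\beta$ and a choice of $(W_i)$, and let $S$ be the average (5.1) with kernel $K$. As both signs are allowed, it suffices to bound $S-ES$ from above.

*The bracket.* If $\|u-v\|\le t$, then
$$|K(u)-K(v)|\le H(v):=2kt\,1\{\|v\|\le1\}+1\{1-t\le\|v\|\le1+t\}.$$
The first term covers the case in which both points lie in the unit ball, and the second the case in which exactly one does.

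Cover $C$ by $O(n^d)$ balls of radius $1/n$ with centers $w\in C$. For a given center $w$, put
$$D_i=H(u_i(w))\,|W_i|,\qquad Z_i=K(u_i(w))\,W_i+D_i .$$
Since $\int H\lesssim t$, Conditions 2 and 4(2) give $ED_i\lesssim ht$. If $\|x-w\|\le1/n$, then $Z_i-2D_i\le K(u_i(x))W_i\le Z_i$. Using the upper bound for $S(x)$ and the lower bound for $ES(x)$, we obtain
$$S(x)-ES(x)\le\frac1{nh}\sum_{i=1}^n(Z_i-EZ_i)+c_3t,\tag{5.4}$$
with $c_3$ independent of $n$, $x$ and $w$. Moreover,
$$|Z_i|\le(2k+2)(1+|Y_i|)\,1\{\|X_i-w\|\le2\delta\},$$
so (5.2) applies to $(Z_i)$.

*The blocks.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $p=\lceil\log^2n\rceil$, the last possibly shorter. Let $V_j$ be $t$ times the sum of the $Z_i$ over the $j$-th block. By (5.2), and because $ph^\eta\to0$,
$$\sum_jEV_j^2\lesssim t^2n(h+ph^{1+\eta})\lesssim\log n .$$
We have $V_j\le1$ for every $j$ and every $w$ on the single event
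$$\Omega_n=\Big\{(2k+2)\,pt\max_{1\le i\le n}(1+|Y_i|)\le1\Big\}.$$
By Markov's inequality and Condition 4(1), $P(\Omega_n^c)\lesssim n(pt)^\nu\to0$.

Apply Lemma 5.3 with $\lambda=(d+1)\log n$, once to the odd-numbered blocks and once to the even-numbered blocks. It follows that
$$t\sum_{i=1}^n(Z_i-EZ_i)\le2\lambda+\sum_jEV_j^2\lesssim\log n=t^2nh\tag{5.5}$$
for all centers $w$ simultaneously, outside an event of probability at most
$$P(\Omega_n^c)+O(n^d)\{2n^{-d-1}+4n\alpha(p)\}.$$
This tends to zero, because $\alpha(p)=O(\rho^{\log^2n})$ decays faster than any power of $n$. Substituting (5.5) into (5.4) proves the lemma. $\square$

### 5.2 *Proof of Theorem* 3.2

By Lemma 5.4, $\|\Delta\|_\infty\le c_0$ with probability tending to one. On that event Lemma 5.1 gives
$$\|\hat T_n-T\|_2\lesssim\delta^{-m}(\|\Delta\|_2+\delta^k).$$
Integrating the bound of Lemma 5.2 over $C$ gives $E\|\Delta\|_2^2\lesssim(nh)^{-1}\sim\delta^{2k}$. Hence $\|\hat T_n-T\|_2=O_p(\delta^{k-m})=O_p(n^{-r})$. $\square$

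### 5.3 *Proof of Theorem* 3.3

For this bandwidth $t\sim\delta^k$. By Lemma 5.4, $\|\Delta\|_\infty\le c_2t\le c_0$ with probability tending to one. On that event Lemma 5.1 gives
$$\|\hat T_n-T\|_\infty\lesssim\delta^{k-m}\sim(n^{-1}\log n)^r .$$
The implied constants are nonrandom, so the theorem holds for every sufficiently large $c$. $\square$
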